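\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Comments on an oracle inequality for the partially penalised Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

\citet{LS2017} make the appealing suggestion that, in a high-dimensional regression, the coefficients of interest should be left out of the Lasso penalty. Their analysis rests on an oracle inequality for the remaining coefficients, of a type that is central to Lasso theory \citep[e.g.][]{BRT2009,SunZhang2012}. They prove it by reducing to an ordinary Lasso problem and working from its Karush--Kuhn--Tucker (KKT) conditions.

In this note, which keeps their notation, we obtain the same inequality, with the same constants, by moving the estimator along a single line. This needs neither the reduction nor the KKT conditions. We also correct a factor of two in their definition of the estimator, without which the inequality is false.

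\section{How much optimality do we need?}

Let $Y = \mathbf{X}\beta^0 + \epsilon$ with $\epsilon \sim N_n(0,\sigma^2 I)$, where $\mathbf{X}$ is a fixed matrix whose $p \geq 2$ columns satisfy $\|X_j\|_2^2 = n$. Write $S$ for the support of $\beta^0$, $N$ for its complement, and $s := |S|$. Fix $G \subseteq \{1,\ldots,p\}$ such that $\mathbf{X}_G$ has full column rank. Let $P_G$ be the orthogonal projection onto the span of the columns of $\mathbf{X}_G$, and put $\mathbf{\Theta} := (\mathbf{X}_G^T\mathbf{X}_G)^{-1}\mathbf{X}_G^T\mathbf{X}_{-G}$, so that $P_G\mathbf{X}_{-G} = \mathbf{X}_G\mathbf{\Theta}$. We take $\hat{\beta}$ to be any minimiser over $\mathbb{R}^p$ of
\begin{equation}
\label{Eq:L}
L(\beta) := \frac{1}{2n}\|Y - \mathbf{X}\beta\|_2^2 + \lambda\|\beta_{-G}\|_1.
\end{equation}
The criterion printed in \citet{LS2017} has $1/n$ in place of $1/(2n)$, but the KKT conditions in their proof are those of~\eqref{Eq:L}. We return to this point in Section~\ref{Sec:Constants}.

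For a vector $b$ indexed by $G^c$, let $b_S$ and $b_N$ be its restrictions to $S \setminus G$ and $N \setminus G$. The assumption on the design is their compatibility condition:
\begin{description}
\item[\textbf{(A1)}] For some $\phi_0 > 0$, we have $\phi_0^2\|b_S\|_1^2 \leq s\|(I-P_G)\mathbf{X}_{-G}b\|_2^2/n$ whenever $\|b_N\|_1 \leq 3\|b_S\|_1$.
\end{description}
The following is Theorem~1 of \citet{LS2017}; our proof is in the Appendix.

\begin{thm}
\label{Thm:Main}
Suppose that \textbf{(A1)} holds and that $\lambda = A\sigma\sqrt{(\log p)/n}$ with $A > 0$. Outside an event of probability at most $p^{-(A^2/8-1)}$, the error $h := \hat{\beta}_{-G} - \beta^0_{-G}$ satisfies
\begin{equation}
\label{Eq:Bound}
D := \frac{1}{n}\|(I-P_G)\mathbf{X}_{-G}h\|_2^2 + \frac{\lambda}{2}\|h\|_1 \leq \frac{3\lambda^2 s}{\phi_0^2} = \frac{3A^2}{\phi_0^2}\frac{\sigma^2 s\log p}{n}.
\end{equation}
\end{thm}

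The idea is to move $\hat{\beta}_{-G}$ towards $\beta^0_{-G}$, adjusting $\hat{\beta}_G$ so that $P_G\mathbf{X}\hat{\beta}$ stays fixed. When the noise is small, the initial slope of $L$ along this line is at most $2\lambda\|h_S\|_1 - D$, and at a minimiser this slope cannot be negative. Hence $D$ is at most linear in $\|h_S\|_1$. By \textbf{(A1)} it is at least quadratic in $\|h_S\|_1$, and comparing the two bounds finishes the proof.

The shortest earlier route that we know is to eliminate $\beta_G$, obtain the KKT conditions of the resulting Lasso by subdifferential calculus, deduce from them the basic inequality of \citet{SunZhang2012} or \citet[Lemma~3.1]{HSYYZ2013}, and then apply \textbf{(A1)}. We replace the first three of these steps by one difference quotient of $L$. Moreover, \citet{LS2017} apply \textbf{(A1)} twice, first to bound the prediction error and then to bound $D$. Solving for $\|h_S\|_1$ instead requires one application, and no separate prediction bound.

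The individual devices are not new. Comparison along a segment is standard in convex analysis, and is how \citet{vdG2016} proves her two point inequality. The bound $D \leq 2\lambda\|h_S\|_1$ appears at the end of the proof of \citet{LS2017}, and has an analogue in \citet{BRT2009}. Cancelling a factor of $\|h_S\|_1$ is an idea found in the estimation bounds of \citet{YeZhang2010} and \citet{HSYYZ2013}. Our contribution is to apply these devices directly to~\eqref{Eq:L}, along a line that takes care of the unpenalised coefficients. The saving over the best combination of earlier arguments is therefore modest: there are fewer steps and fewer prerequisites, but the key inequality is the same.

The intended application to inference follows as in \citet{LS2017}. We state it in standardised form, with $\|\mathbf{\Theta}\|_\infty$ denoting the largest absolute entry of $\mathbf{\Theta}$.

\begin{cor}
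In the setting of Theorem~\ref{Thm:Main}, let $n,p \rightarrow \infty$ with $G$, $\sigma$, $\phi_0$ and $A > 2\sqrt{2}$ fixed. If $\|\mathbf{\Theta}\|_\infty s\log^{1/2}p \rightarrow 0$, then
\[
(\mathbf{X}_G^T\mathbf{X}_G)^{1/2}(\hat{\beta}_G - \beta_G^0) \stackrel{d}{\rightarrow} N_{|G|}(0,\sigma^2I).
\]
\end{cor}
\begin{proof}
The normal equations for $\hat{\beta}_G$ show that the left-hand side equals
\[
(\mathbf{X}_G^T\mathbf{X}_G)^{-1/2}\mathbf{X}_G^T\epsilon - (\mathbf{X}_G^T\mathbf{X}_G)^{1/2}\mathbf{\Theta}h.
\]
The first term has exactly the limiting distribution. By~\eqref{Eq:Bound}, with probability tending to one the second has Euclidean norm
\[
\|\mathbf{X}_G\mathbf{\Theta}h\|_2 \leq n^{1/2}|G|\,\|\mathbf{\Theta}\|_\infty\|h\|_1 \leq \frac{6A\sigma|G|}{\phi_0^2}\|\mathbf{\Theta}\|_\infty s\log^{1/2}p \rightarrow 0. \qedhere
\]
\end{proof}

\section{Other constants}
\label{Sec:Constants}

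We give two examples, neither of which is used in the proof of Theorem~\ref{Thm:Main}. In both, $\sigma = 1$ and $G = \{1\}$.

The first shows that the factor $1/(2n)$ in~\eqref{Eq:L} cannot be read as $1/n$. Let $\tilde{\beta}$ minimise $n^{-1}\|Y - \mathbf{X}\beta\|_2^2 + \lambda\|\beta_{-G}\|_1$. We use a design of the kind studied by \citet[Section~11]{vdG2017}. Take $n = p \geq 3$, $A = 3$ and $\beta^0 = e_2$, where $e_1,\ldots,e_n$ is the standard basis, and let
\[
X_1 := n^{1/2}e_1, \qquad X_2 := n^{1/2}e_2, \qquad X_j := n^{1/2}\,\frac{7e_2 + 24e_j}{25} \quad (j \geq 3).
\]
The second coordinate of $n^{-1/2}(I-P_G)\mathbf{X}_{-G}b$ is $b_2 + \frac{7}{25}\sum_{j \geq 3}b_j$, so \textbf{(A1)} holds with $\phi_0 = 4/25$.

Let $E_n$ be the event that~\eqref{Eq:Bound} holds for $\tilde{\beta}$. On $E_n$ we have $\|\tilde{\beta}_{-G} - \beta_{-G}^0\|_1 \leq 6\lambda/\phi_0^2$, and hence $\tilde{\beta}_2 > 0$ once $n$ is large. Varying one coordinate at a time then shows that the residual $r := Y - \mathbf{X}\tilde{\beta}$ satisfies $X_j^Tr \leq X_2^Tr = n\lambda/2$ for $j \geq 3$. With $\ell := \log^{1/2}n$, this gives $r_2 = 3\ell/2$ and
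\[
\epsilon_j - \frac{24}{25}n^{1/2}\tilde{\beta}_j = r_j \leq \frac{3}{4}r_2 = \frac{9\ell}{8} \qquad (j \geq 3).
\]
Thus $\tilde{\beta}_j \geq \ell/(8n^{1/2}) = \lambda/24$ for every $j \geq 3$ with $\epsilon_j \geq 5\ell/4$, and on $E_n$ there can be at most $144/\phi_0^2$ such indices. But their number is binomial with mean $n^{7/32 + o(1)} \rightarrow \infty$. Therefore $\mathbb{P}(E_n) \rightarrow 0$, whereas the statement as printed would give $\mathbb{P}(E_n) \geq 1 - n^{-1/8}$. What does hold for $\tilde{\beta}$ in general follows from Theorem~\ref{Thm:Main} with $A/2$ in place of $A$: it satisfies~\eqref{Eq:Bound}, even with $3/2$ in place of $3$, with probability at least $1 - p^{-(A^2/32-1)}$.

The second example shows that no smaller universal constant can replace the $3$ in Theorem~\ref{Thm:Main}. Take $n = p = 2$, $\mathbf{X} = 2^{1/2}I$ and $\beta^0 = 2\lambda e_2$, so that \textbf{(A1)} holds with $s = \phi_0 = 1$. Here $\hat{\beta}_2$ is obtained by soft-thresholding $2\lambda + 2^{-1/2}\epsilon_2$ at level $\lambda$. Fix $\theta \in (0,1/2)$. If $2^{-1/2}\epsilon_2 \leq -\theta\lambda$, then $|h| \geq (1+\theta)\lambda$, and so
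\[
D \geq (1+\theta)(3/2+\theta)\lambda^2.
\]
As $A \rightarrow \infty$, this condition on $\epsilon_2$ has probability $2^{-(\theta^2/2 + o(1))A^2}$, which eventually exceeds $2^{-(A^2/8-1)}$. The claim follows because $(1+\theta)(3/2+\theta) \rightarrow 3$ as $\theta \uparrow 1/2$.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Each coordinate of $\xi := \mathbf{X}_{-G}^T(I-P_G)\epsilon/n$ is centred Gaussian with variance at most $\sigma^2/n$. By the Gaussian tail bound\footnote{If $Z$ is standard normal with density $\varphi$ and $x \geq 0$, then $\mathbb{P}(|Z| > x) = 2\int_0^\infty \varphi(x+u)\,du \leq e^{-x^2/2}$, since $\varphi(x+u) \leq e^{-x^2/2}\varphi(u)$ for $u \geq 0$.} and a union bound, $\mathbb{P}(\|\xi\|_\infty > \lambda/2) \leq pe^{-n\lambda^2/(8\sigma^2)} = p^{-(A^2/8-1)}$. Suppose from now on that $\|\xi\|_\infty \leq \lambda/2$.

Define $d \in \mathbb{R}^p$ by $(d_G,d_{-G}) := (-\mathbf{\Theta}h,h)$, and let $v := \mathbf{X}d = (I-P_G)\mathbf{X}_{-G}h$. Since $P_Gv = 0$, we have $v^T(Y - \mathbf{X}\hat{\beta}) = nh^T\xi - \|v\|_2^2$. For $t \in (0,1]$, passing from $\hat{\beta}$ to $\hat{\beta} - td$ adds $tv$ to the residual. It lowers $|\hat{\beta}_j|$ by $t|h_j|$ for $j \in N \setminus G$, where $\hat{\beta}_j = h_j$, and raises it by at most $t|h_j|$ for $j \in S \setminus G$. Hence
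\[
0 \leq \frac{L(\hat{\beta} - td) - L(\hat{\beta})}{t} \leq h^T\xi - \Bigl(1 - \frac{t}{2}\Bigr)\frac{\|v\|_2^2}{n} + \lambda\bigl(2\|h_S\|_1 - \|h\|_1\bigr).
\]
Using $h^T\xi \leq \lambda\|h\|_1/2$ and letting $t \downarrow 0$, we obtain $D \leq 2\lambda\|h_S\|_1$. This settles the case $\|h_S\|_1 = 0$. Otherwise, it gives $\|h\|_1 \leq 4\|h_S\|_1$, so \textbf{(A1)} applies to $h$, and
\[
\Bigl(\frac{\phi_0^2}{s}\|h_S\|_1 + \frac{\lambda}{2}\Bigr)\|h_S\|_1 \leq D \leq 2\lambda\|h_S\|_1.
\]
Comparing the outer terms yields $\|h_S\|_1 \leq 3\lambda s/(2\phi_0^2)$, and therefore $D \leq 3\lambda^2s/\phi_0^2$.
\end{proof}

\end{document}
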